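# Join-Distinct Estimation over Update Streams in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Join-Distinct query asks for the number $m$ of distinct $(A,C)$ pairs in the join of two relations $R(A,B)$ and $S(B,C)$. For a $(1\pm\epsilon)$-estimate over update streams, Ganguly, Garofalakis, Kumar and Rastogi stated a space bound of $\tilde O(e(p)/\epsilon^4)$, where $e(p)$ is an expected ratio of neighborhood size to join support. Amossen, Campagna and Pagh later obtained the incomparable bound $\tilde O(K/\epsilon^2)$, where $K=(|R||C|+|S||A|)/m$.

We give a linear sketch of size $\tilde O(\Psi/\epsilon^2)$ with polylogarithmic update time, where $\Psi$ is a new parameter of the input. The sketch is built separately on each stream. It needs an upper bound on $\Psi$ in advance, and it assumes nonnegative net frequencies. Every input satisfies $\Psi=O(\min\{e(p)/\epsilon,\,K,\,|B|\})$. On some inputs $\Psi$ is constant while all three of these quantities are linear in the input size. In particular, $\tilde O(e(p)/\epsilon^3)$ space suffices. We show that this bound, and the bound in terms of $\Psi$, are optimal in the worst case up to polylogarithmic factors. We also obtain space $\tilde O(|B|/\epsilon^2)$ for star joins of any fixed number of streams.

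## 1. INTRODUCTION

A monitoring system often has to correlate two streams that it cannot store. One stream may record which clients contact which gateways, and another which gateways reach which servers. The number of client–server pairs connected through some gateway is then
$$m=|\pi_{A,C}(R(A,B)\bowtie S(B,C))|.$$
This is also the number of nonzero entries of a Boolean matrix product. The streams may be observed at different sites, and tuples may be deleted as well as inserted. We want a small synopsis of each stream from which $m$ can be estimated. Throughout, $\tilde O$ hides factors polylogarithmic in the domain size, the total frequency, $1/\epsilon$ and the inverse failure probability.

**Prior Work.** Ganguly, Garofalakis, Kumar and Rastogi [8] introduced the problem. Their main theorem [8, Theorem 4.2] states that $\tilde O(e(p)/\epsilon^4)$ space suffices, with an update time that grows linearly in $e(p)/\epsilon$. To define $e(p)$, sample $(A,C)$ pairs from the domain at rate $p=\epsilon/m$; we take the pairs to be sampled independently. Let $U_p$ count the $B$-values adjacent to either component of a sampled pair. Let $T_p$ count those adjacent to both components of a sampled pair. Then $e(p)=\mathbf E[U_p/T_p\mid T_p\ge1]$. They also outline an estimator with space $\tilde O(|B|/\epsilon^3)$.

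We compare with these bounds as stated and use nothing from their proofs, which have a gap. In the composition step of [8], a pair $(a,c)$ reaches level $j$ only if $a$ itself reaches level at least $j$. If $R$ has a single tuple, level $j$ is therefore occupied with probability at most $2^{-j}$. Inequality (2) of [8] needs probability $\Omega(m4^{-j})$ at a level where $m4^{-j}=\Theta(\epsilon)$, and this fails for large $m$.

Amossen, Campagna and Pagh [1] sample $A$-values and $C$-values at uniform rates and keep all their tuples. They show that $O(K/\epsilon^2)$ sampled tuples suffice, where $K=(|R||C|+|S||A|)/m$, and they note that this is incomparable with [8]. For $n\times n$ matrices, Van Gucht, Williams, Woodruff and Zhang [15] determined the one-way communication cost to be $\tilde\Theta(n/\epsilon^2)$. Woodruff and Zhang [16] reduced it to $\tilde O(n/\epsilon)$ with a second round. In these protocols a party has full access to its own relation, so they do not give streaming algorithms.

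**Our Contributions.** Our results assume that net frequencies are nonnegative. As in [8], the synopsis is sized using an upper bound on the relevant parameter.

- **One space bound below all the earlier ones.** We estimate $m$ in space $\tilde O(\Psi/\epsilon^2)$ with polylogarithmic worst-case update time (Theorem 4.2). The parameter $\Psi$ is defined in Section 4.1. Lemma 4.3 gives the following consequences on every input, where $\eta\le1$ is the average, over output pairs, of the inverse number of joining $B$-values.

| Earlier bound | Implied by Theorem 4.2 |
|---|---|
| $\tilde O(e(p)/\epsilon^4)$ [8] | $\tilde O(e(p)/\epsilon^3)$ |
| $\tilde O(\lvert B\rvert/\epsilon^3)$ [8] | $\tilde O(\eta\lvert B\rvert/\epsilon^2)$ |
| $\tilde O(K/\epsilon^2)$ [1] | $\tilde O(K/\epsilon^2)$ |

  The gain can be much larger than the table shows. For fixed $\epsilon$, there are inputs with $\Psi=4$ on which all three earlier bounds are linear in the input size.

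- **A matching lower bound.** For $\epsilon\le1/32$, the bounds $\Psi/\epsilon^2$ and $e(p)/\epsilon^3$ are optimal up to polylogarithmic factors, in the worst case over inputs with a given bound on the parameter (Theorem 4.4). This holds even without deletions.

- **Multi-way joins.** For a star join of any fixed number of streams, $\tilde O(|B|/\epsilon^2)$ space suffices (Theorem 5.1).

The main idea is to let every tuple have its own sampling rate. An output pair may then be visible through some of its joining values and hidden through others. A signed *staircase* estimator counts each pair once in expectation, without knowing which values are hidden.

Several ingredients come from earlier work. Hash levels on both the projected and the joined attribute appear in [8], following Flajolet and Martin [6]. Splitting the variance into row, column and interaction terms follows [1]. The staircase estimator is a mixed-difference estimator of the kind used in multi-index Monte Carlo [10]. Grouping boxes by shape is used for union volumes by Bringmann et al. [2]. Hashing both endpoints of an edge to exploit a small cover is used by Chitnis et al. [3], and our degree test resembles Count-Min [4].

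## 2. PRELIMINARIES

### 2.1 Stream Model and Problem Formulation

All attributes take values in $[M]$. We assume that $M$ is a power of two exceeding a suitable constant, and put $L=\log_2M$. An update adds an integer to the frequency of one tuple. At query time all frequencies are nonnegative, and they sum to at most $N$ in each stream. The streams do not depend on our random choices, and the two sites share random seeds. A word has $O(\log(MN))$ bits, and arithmetic on words, including finite-field arithmetic, takes unit time.

We write $R$ and $S$ for the sets of tuples with positive frequency, and $A,B,C$ for the sets of values occurring in them. Let
$$A_b=\{a:(a,b)\in R\},\qquad C_b=\{c:(b,c)\in S\},\qquad Z=\bigcup_b A_b\times C_b .$$
We assume $m=|Z|\ge1$. An $(\epsilon,\delta)$-estimate lies within $\epsilon m$ of $m$ with probability at least $1-\delta$.

A *witness* of $z=(a,c)$ is a value $b$ with $z\in A_b\times C_b$, and $w(z)$ is the number of witnesses. Let $d_a$ and $d_c$ be the numbers of tuples containing $a$ in $R$ and $c$ in $S$. Let $\rho_a$ and $\sigma_c$ be the numbers of pairs of $Z$ containing $a$ and $c$. Every witness $b$ of $(a,c)$ satisfies
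$$|A_b|\le\sigma_c,\qquad |C_b|\le\rho_a. \tag{1}$$

The estimator uses *fan-out bounds* $D_C\ge\max_a\rho_a$ and $D_A\ge\max_c\sigma_c$. By default $D_C=|C|$ and $D_A=|A|$, and the user supplies nothing. A user who knows smaller valid bounds may supply them at query time.

### 2.2 Covers and Hashing

We view each relation as a matrix whose *columns* are the $B$-values and whose *rows* are the values of the other attribute. For a relation $G$, let $G_b$ be the set of rows occurring in column $b$.

An *$(n,v)$-cover* of $G$ consists of at most $n$ rows, at most $v$ columns and at most $nv$ single tuples that together contain all of $G$. Let $V_G(n)$ be the least positive integer $v$ for which such a cover exists. For any set $F$ of at most $n$ rows,
$$V_G(n)\le 1+\sum_b\min\{1,\ |G_b\setminus F|/n\}. \tag{2}$$
To see this, take $F$, the columns with $|G_b\setminus F|\ge n$, and the remaining tuples. Conversely, if $F$ is the row set of an optimal cover, the sum in (2) is at most $2V_G(n)$.

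Put $t=4L$ and $\mathcal P=\{1,\frac12,\frac14,\dots,M^{-2}\}$. A *level hash* is a $t$-wise independent function $f:[M]\to\mathcal P$ with $\Pr[f(x)\le\pi]=\pi$ for all $\pi\in\mathcal P$. It takes $O(L)$ words to store and $O(L)$ time to evaluate.

We use the following standard tail bound [14]. If $X$ is a sum of $t$-wise independent $[0,1]$-valued variables and $\mathbf EX\le\nu$ with $\nu>0$, then
$$\Pr[X\ge2\nu+t]\le2^{-t}=M^{-4}. \tag{3}$$
Indeed, consider the sum of the products over ordered $t$-tuples of distinct variables. Its mean is at most $\nu^t$, and it is at least $(2\nu)^t$ on the event in (3).

A *cell* summarizes a multiset of tuples, each encoded as an integer $x<M^2$. It stores the frequency-weighted sums $s_0,s_1,s_2$ of $1,x,x^2$. By Cauchy–Schwarz, the cell holds exactly one distinct tuple if and only if $s_0>0$ and $s_0s_2=s_1^2$. That tuple is then $s_1/s_0$ (see [7]). All counters are kept modulo a power of two larger than $NM^4$.

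## 3. JOIN-DISTINCT SYNOPSIS STRUCTURE AND ESTIMATION ALGORITHM

### 3.1 Our Stream Synopsis: Grid Samplers

Our building block samples each column at a rate adapted to its size. The rates must not depend on the hash function that performs the sampling, so we derive them from separate *pilot coins*.

**Lemma 3.1.** *Let $k,r\ge t$ be powers of two, let $G$ be a streamed relation, and let $f$ be a level hash on its rows. There is a linear sketch, the $(k,r)$-sampler, with $O(krL^2)$ words and update time $O(L^2)$ that has the following property.*

*The relation $G$ and pilot coins independent of $f$ determine a number $n$, powers of two $\alpha_b\le M^2$, and a set of* good *rows. With probability at least $1-1/M$:*

1. *if $G$ has an $(n^*,r)$-cover, then $n\le64n^*$;*
2. *$\alpha_b\le128(n+|G_b|)$ for every $b$;*
3. *every row with at most $r$ tuples is good;*
4. *the sampler reports $n$ and exactly those tuples $(a,b)\in G$ for which $a$ is good and $f(a)\le\min\{1,k/\alpha_b\}$, each together with $\alpha_b$.*

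**Proof.** Put $\omega=32r$. Each test below is repeated $J=\Theta(L)$ times with fresh pairwise independent hash functions, and rows and columns are hashed independently of each other. The constant in $J$ is chosen so that each test with a constant probability gap errs with probability at most $M^{-4}$. We use $O(M^2L)$ events of this probability, and assume that none of them occurs. Steps 1 and 2 use the pilot coins.

*Step 1: finding a cover.* For each power of two $n\le32M$, a trial keeps rows with probability $1/n$ and columns with probability $1/\omega$. One counter records whether any tuple survives. Choose the least $n$ for which fewer than $3J/16$ trials have a survivor, or $n=32M$ if there is none.

If $G$ has an $(n^*,r)$-cover and $n\ge32n^*$, the survival probability is at most $\frac1{32}+\frac1{32}+\frac1{1024}<\frac18$. An $(M,r)$-cover always exists, so some $n$ passes the test, and property 1 follows. For the chosen $n$, the survival probability is below $1/4$.

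Let $G'\subseteq G$ be maximal subject to having at most $\omega$ tuples per row, at most $n$ per column, and at most $n\omega$ in total. Suppose that $|G'|=n\omega$, and let $X$ count its survivors. Then $\mathbf EX=1$. Also $\mathbf EX^2\le4$, because identical pairs, other pairs in one row, other pairs in one column, and all remaining pairs each contribute at most $1$. Hence $\Pr[X>0]\ge1/4$, a contradiction.

So $|G'|<n\omega$. Let $F$ be the rows with $\omega$ tuples in $G'$, and let $H$ be the columns with $n$ tuples in $G'$. By counting and maximality,
$$|F|\le n,\qquad |H|\le\omega,\qquad\text{and $F$, $H$ and $G'$ cover $G$.}$$
In particular, a column outside $H$ has at most $2n$ tuples. The sets $F,H,G'$ are used only in the analysis.

*Step 2: column sizes.* For each power of two $\alpha\le M^2$, a trial keeps rows with probability $1/\alpha$ and hashes columns into $32\omega$ counters.

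If $|G_b|\ge\alpha$, the second-moment inequality shows that the counter of $b$ is nonzero with probability at least $1/2$. If $\alpha\ge32(n+|G_b|)$, this probability is at most
$$\frac{|G_b|+|F|}{\alpha}+\frac{|H|}{32\omega}+\frac{|G'|}{32\omega\alpha}<\frac18 .$$
Let $\alpha_b$ be the least $\alpha\ge128n$ for which fewer than $J/4$ of these counters are nonzero, or $M^2$ if there is none. Then $|G_b|<\alpha_b\le128(n+|G_b|)$, which gives property 2.

Call $b$ *light* if $\alpha_b=128n$. Every column outside $H$ is light. Call a row *good* if it has at most $r$ tuples in light columns. Property 3 is immediate.

*Step 3: recovery.* For $\pi\in\mathcal P$, let $G(\pi)$ consist of the tuples with $f(a)\le\pi$. We hash $G(\pi)$ into $J$ grids of $32k\times32\omega$ cells. The row of a tuple selects the grid row, and its column selects the grid column.

Put $\pi_b=\min\{1,k/\alpha_b\}$ and $\pi_0=\min\{1,k/(128n)\}$. Thus $\pi_b\le\pi_0$, with equality for light columns. By (3):

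- $G(\pi_0)$ meets at most $3k$ rows of $F$;
- $G(\pi_0)$ contains at most $3k\omega$ tuples of $G'$ (weight each row by its size in $G'$ divided by $\omega$);
- each column $b$ has at most $3k$ tuples in $G(\pi_b)$.

Consider $(a,b)\in G(\pi_b)$, where row $a$ has fewer than $4\omega$ tuples. In one grid for $\pi_b$, it shares its cell with probability at most
$$\tfrac4{32}+\tfrac3{32}+\tfrac3{32}+\tfrac1{32}+\tfrac3{1024}<\tfrac12 .$$
The five terms account for its own row, its own column, the other rows of $F$, the other columns of $H$, and the rest of $G'$. So every such tuple is alone in some cell and is recovered.

It remains to identify the good rows exactly. For a row $a$ with $f(a)\le\pi_0$, count the nonempty cells of its grid row in each grid for $\pi_0$.

Suppose $a$ is good. The columns of $H$ and the other tuples of $a$ occupy at most $\omega+r\le2\omega$ cells. Another row of $F$ falls in this grid row with probability at most $3/32$. By Markov's inequality, more than $\omega$ tuples of $G'$ from other rows fall there with probability at most $3/32$. So the count is at most $3\omega$ with probability at least $3/4$.

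Suppose instead that $a$ has at least $4\omega$ tuples, and fix $4\omega$ of them. The expected number of colliding pairs among these is at most $\omega/4$. So the count exceeds $3\omega$ with probability at least $3/4$.

Discard $a$ if the count exceeds $3\omega$ in most grids. Every good row remains, and every remaining row has fewer than $4\omega$ tuples. For a remaining row, all tuples with $f(a)\le\pi_b$ have been recovered, including all its tuples in light columns. Counting the latter decides whether the row is good. This proves property 4.

The $O(LJ)$ grids dominate the space, and an update touches $O(LJ)$ counters. ∎

**The synopsis.** The inputs are $\epsilon$ and a budget $\Psi_0$. Let $c_*$ be a large absolute constant, fixed in Section 4.2. Let $\varepsilon$ be the largest power of two that is at most $\min\{\epsilon/c_*,1/t\}$. Let $\psi$ be the least power of two that is at least $\max\{\Psi_0,2t\}$.

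Choose independent level hashes $f$, $\theta$ and $g$ for the attributes $A$, $B$ and $C$. Let $R_\tau$ and $S_\tau$ consist of the tuples with $\theta(b)\le\tau$.

A *mode* is a pair $(\tau,r)$, where $\tau\in\mathcal P$ and $r$ is a power of two in $[\psi,\psi/\varepsilon]$. Its *load* is $\tau/r$, and its value of $k$ is
$$k=\frac{\psi}{\varepsilon^2r}\in[1/\varepsilon,\ 1/\varepsilon^2].$$
For each mode, we keep a $(k,r)$-sampler of $R_\tau$ using $f$, and one of $S_\tau$ using $g$.

We also keep distinct-element sketches for $|A|$ and $|C|$ [9]. In $O(L^2)$ words and update time, they give upper estimates within a factor $2$, with joint probability at least $0.99$. These estimates serve as the default $D_A$ and $D_C$.

**Maintenance.** An update to a tuple with join value $b$ is passed to each sampler of that stream with $\tau\ge\theta(b)$. All counters are linear in the frequencies, so deletions need no special treatment.

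### 3.2 The Join-Distinct Estimator

**Composing two samples.** Suppose each tuple $(a,b)\in R$ has a *weight* $u_{ab}\in\{1,2,4,\dots,M^2,\infty\}$, and each $(b,c)\in S$ has such a weight $v_{bc}$. The weights are fixed independently of $f$ and $g$. A tuple of $R$ is *seen* if $f(a)\le1/u_{ab}$, and a tuple of $S$ is seen if $g(c)\le1/v_{bc}$.

A witness $b$ of $z=(a,c)$ defines the point $(u_{ab},v_{bc})$. The witness is *usable* if both coordinates are finite, and *seen* if both of its tuples are seen.

For a finite set of points, list the distinct coordinatewise-minimal ones as $(u_1,v_1),\dots,(u_j,v_j)$, with $u$ increasing and $v$ decreasing. The *staircase value* of the set is
$$\sum_{i=1}^{j}u_iv_i-\sum_{i=1}^{j-1}u_{i+1}v_i ,$$
which is $0$ for the empty set. Let $\xi_z$ be the staircase value of the seen witnesses of $z$. It can be computed from the seen tuples and their weights.

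Let $Z'\subseteq Z$ be the set of pairs with a usable witness. For $z\in Z'$, let $u^-_z$ and $u^+_z$ be the least and greatest first coordinates of its usable witnesses. Define $v^-_z$ and $v^+_z$ likewise.

**Lemma 3.2.** *The sum $\xi=\sum_z\xi_z$ has mean $|Z'|$, and*
$$\begin{aligned}\mathbf{Var}\,\xi\le{}&\sum_{\substack{z,z'\in Z'\\ \text{same }a}}\big(\min\{u^-_z,u^-_{z'}\}-1\big)+\sum_{\substack{z,z'\in Z'\\ \text{same }c}}\big(\min\{v^-_z,v^-_{z'}\}-1\big)\\&+\sum_{z\in Z'}(u^+_z-1)(v^+_z-1).\end{aligned}$$
*The first two sums run over ordered pairs and include $z=z'$.*

**Proof.** Fix $z=(a,c)\in Z'$. Let $(u_i,v_i)$, for $1\le i\le j$, be the minimal points among *all* its usable witnesses. Put
$$X_i=u_i\,\mathbf 1[f(a)\le1/u_i],\qquad Y_i=v_i\,\mathbf 1[g(c)\le1/v_i].$$
The seen points are those in the box $[1,1/f(a)]\times[1,1/g(c)]$. Their minima are the points $(u_i,v_i)$ inside this box, and these have consecutive indices. Moreover, $X_{i+1}Y_i\neq0$ exactly when points $i$ and $i+1$ are both seen. Therefore
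$$\xi_z=\sum_{i\le j}X_iY_i-\sum_{i<j}X_{i+1}Y_i=X_1Y_j+\sum_{i<j}(X_{i+1}-X_i)(Y_j-Y_i).$$
Every $X_i$ and $Y_i$ has mean $1$. Hence $\mathbf E[\xi_z\mid f]=X_1$, $\mathbf E[\xi_z\mid g]=Y_j$ and $\mathbf E\xi_z=1$.

We have $\mathbf E X_iX_{i'}=\min\{u_i,u_{i'}\}$, and similarly for the $Y_i$. So the variables $X_1,\ X_2-X_1,\ \dots,\ X_j-X_{j-1}$ are orthogonal, and
$$\begin{aligned}\mathbf{Var}\,\xi_z&=u_1v_j-1+\sum_{i<j}(u_{i+1}-u_i)(v_i-v_j)\\&\le(u_1-1)+(v_j-1)+(u_j-1)(v_1-1).\end{aligned}$$
Here $u_1=u_z^-$, $v_j=v_z^-$, $u_j\le u_z^+$ and $v_1\le v_z^+$.

If distinct pairs $z,z'$ share their $A$-value, then $\xi_z$ and $\xi_{z'}$ are independent given $f$. Their covariance is therefore $\min\{u^-_z,u^-_{z'}\}-1$. The case of a shared $C$-value is symmetric. Pairs that share neither value are independent. Summing these terms proves the lemma. ∎

The first two sums involve only the *smallest* weights of each pair. So one well-sampled witness controls them, however poorly the other witnesses are sampled.

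**The estimator.** For a load $\mu$, let $n_R(\mu)$ be the largest $n$ among the samplers on $R$ of load at most $\mu$. Define $n_S(\mu)$ likewise. Given a guess $\beta$ for $m$, call $\mu$ *admissible* if
$$\max\big\{n_R(\mu)\min\{D_C,\beta\},\ \ n_S(\mu)\min\{D_A,\beta\},\ \ n_R(\mu)n_S(\mu)\big\}\le2^{16}\beta. \tag{4}$$

**Procedure StairEstimator.** For $\beta=M^2,M^2/2,\dots,1$:

1. Let $\mu$ be the largest admissible load, and skip this $\beta$ if there is none. Call the modes of load at most $\mu$ *allowed*.
2. Collect the tuples reported in allowed modes. Give each tuple the least value of $\max\{1,\alpha_b/k\}$ among the allowed samplers that report it, as its weight.
3. Join the two collections, and let $\hat m_\beta$ be the sum of the staircase values of the resulting pairs.
4. If $\hat m_\beta\ge\beta/4$, return $\hat m_\beta$.

If no guess succeeds, return $0$. The final answer is the median over $O(\log(1/\delta))$ independent copies of the synopsis.

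## 4. ANALYSIS

### 4.1 Notation

Call positive integers $(n_A,n_C)$ *feasible* if
$$n_A\le\lceil2m/D_C\rceil,\qquad n_C\le\lceil2m/D_A\rceil,\qquad n_An_C\le9m .$$
Let $V$ be the minimum of $V_R(n_A)+V_S(n_C)$ over feasible pairs. For $z=(a,c)\in Z$ put $\Lambda_z=d_a+d_c+V$, and define
$$\boxed{\ \Psi=\frac1m\sum_{z\in Z}\frac{\Lambda_z}{w(z)}\ }$$

With the default fan-out bounds, the pair $(\lceil2m/|C|\rceil,\lceil2m/|A|\rceil)$ is feasible, because $m\le|A||C|$. Smaller fan-out bounds can only decrease $\Psi$.

Like $e(p)$, the parameter $\Psi$ averages a neighborhood size divided by a join support. Unlike $e(p)$, it lets a cover absorb the most expensive rows. Such a row is charged only through the output pairs that contain it.

### 4.2 Space-Usage Analysis

We may assume $\epsilon\ge1/M$, since otherwise we can store all $2M^2$ frequencies. There are then $O(L^2)$ modes. Suppose $\Psi\le\Psi_0$, and fix a feasible pair $(n_A,n_C)$ attaining $V$.

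**Events that do not involve $f$ and $g$.** Let $\theta_z$ be the least value of $\theta$ on a witness of $z$, and put $y_z=8\Lambda_z\theta_z/\psi$. Consider the following statements.

- **(E1)** In every mode of load at most $1/(8V)$, the relation $R_\tau$ has an $(n_A,r)$-cover and $S_\tau$ has an $(n_C,r)$-cover.
- **(E2)** In every mode of load at most $1/(8d_a)$, row $a$ has at most $r$ tuples in $R_\tau$. The same holds for the rows of $S$.
- **(E3)** $\sum_{z\in Z}y_z\le8000m$.

For (E1), let $F$ be the row set of an optimal cover of $R$. The terms of the sum in (2) total at most $2V$. Those with $\theta(b)\le\tau$ have expected total at most $2V\tau\le r/4$. By (3) and $r\ge2t$, their total is below $r$ except with probability $M^{-4}$. Applying (2) to $R_\tau$ gives the cover. The argument for $S$ is the same, and (E2) follows directly from (3).

For (E3), write $w=w(z)$, and let $\tau_0$ be the power of two in $[1/w,2/w)$. For $\tau\ge\tau_0$, the number of witnesses with $\theta(b)\le\tau$ has mean $\tau w\ge1$. Its fourth central moment is at most $\tau w+3(\tau w)^2$. Thus $\Pr[\theta_z>\tau]\le4/(\tau w)^2$, and
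$$\mathbf E\theta_z\le\tau_0+\sum_{\tau\in\mathcal P,\ \tau\ge\tau_0}\tau\Pr[\theta_z>\tau]\le\frac2w+\frac8{\tau_0w^2}\le\frac{10}w .$$
Hence $\mathbf E\sum_zy_z\le80m\Psi/\psi\le80m$, and (E3) holds with probability at least $0.99$.

Let $\mathcal E$ be the event that (E1)–(E3) hold, that every sampler has properties 1–3, and that the estimates of $|A|$ and $|C|$ are accurate. Then $\Pr[\mathcal E]\ge0.96$. The event depends only on $\theta$, the pilot coins and the distinct-element sketches. Fix an outcome of these in $\mathcal E$. The allowed modes for each $\beta$ are now fixed.

For a given $\beta$, let $u_{ab}$ be the minimum of $\max\{1,\alpha_b/k\}$ over the allowed modes in which $\theta(b)\le\tau$ and row $a$ is good. Put $u_{ab}=\infty$ if there is no such mode, and define $v_{bc}$ likewise. These weights do not depend on $f$ or $g$. Let $\xi^\beta$ be the sum of Lemma 3.2 for these weights. When every sampler has property 4, the procedure collects exactly the seen tuples with their correct weights, so $\hat m_\beta=\xi^\beta$.

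**Lemma 4.1.** *There is an absolute constant $c_1$ with the following property. For every outcome in $\mathcal E$ and every guess $\beta\ge m$, an admissible load exists and*
$$\mathbf E_{f,g}\big[(\xi^\beta-m)^2\big]\le c_1\varepsilon^2m\beta .$$

**Proof.** Since $V\le2M$, some mode has load at most $1/(8V)$. For any such load, (E1) and property 1 give $n_R\le64n_A$ and $n_S\le64n_C$. Feasibility gives $n_A\min\{D_C,\beta\}\le3\beta$, or $6\beta$ if $D_C$ is the estimate of $|C|$. The same holds for $n_C$, and $n_An_C\le9\beta$. So (4) holds, and *all modes of load at most $1/(8V)$ are allowed*.

Now let $n_R,n_S$ refer to the load chosen by the procedure, and put
$$P_c=128(n_R+\sigma_c),\qquad Q_a=128(n_S+\rho_a).$$
Let $b$ be a witness of $(a,c)$. By (1) and property 2, in every allowed mode with $\theta(b)\le\tau$, the sampler on $R$ has $\alpha_b\le P_c$ and the sampler on $S$ has $\alpha_b\le Q_a$. Since $k\ge1/\varepsilon$, every $z=(a,c)\in Z'$ satisfies
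$$u^+_z-1\le\varepsilon P_c,\qquad v^+_z-1\le\varepsilon Q_a. \tag{5}$$

We have $\rho_a\le\min\{D_C,\beta\}$ and $\sigma_c\le\min\{D_A,\beta\}$. Also $\sum_a\rho_a=\sum_c\sigma_c=m$. So (4) yields
$$\sum_{c:(a,c)\in Z}P_c\le128(n_R\rho_a+m)=O(\beta)\quad\text{for every }a, \tag{6}$$
$$\sum_{(a,c)\in Z}P_cQ_a=128^2\sum_{(a,c)\in Z}(n_Rn_S+n_R\rho_a+n_S\sigma_c+\rho_a\sigma_c)=O(m\beta). \tag{7}$$
The last step uses $\sum_{(a,c)\in Z}\rho_a\sigma_c\le m^2$.

Put $\kappa_z=2\varepsilon^2(1+y_z)$. We claim that every $z=(a,c)\in Z'$ satisfies
$$u^-_z-1\le\kappa_zP_c,\qquad v^-_z-1\le\kappa_zQ_a. \tag{8}$$
If $y_z>1/\varepsilon$, then $\kappa_z\ge\varepsilon$ and (8) follows from (5).

Consider next any $z\in Z$ with $y_z\le1/\varepsilon$. Let $\tau=\theta_z$, and let $r$ be the least power of two that is at least $\psi\max\{1,y_z\}$. This is a mode of load at most $1/(8\Lambda_z)$, so it is allowed. By (E2) and property 3, rows $a$ and $c$ are good in this mode. Its value of $k$ satisfies $1/k=\varepsilon^2r/\psi\le\kappa_z$. The witness attaining $\theta_z$ therefore shows both that $z\in Z'$ and that (8) holds.

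In particular, every pair outside $Z'$ has $y_z>1/\varepsilon$. By (E3), the bias is $m-|Z'|\le8000\varepsilon m$.

It remains to bound the three sums in Lemma 3.2. By (5) and (7), the third is $O(\varepsilon^2m\beta)$. For the first, let $z=(a,c)$ and $z'=(a,c')$. Then
$$\min\{\kappa_zP_c,\ \kappa_{z'}P_{c'}\}\le\sqrt{\kappa_zP_c\,\kappa_{z'}P_{c'}}\le\tfrac12(\kappa_zP_{c'}+\kappa_{z'}P_c).$$
By (8), (6) and (E3), the first sum is at most
$$\sum_a\Big(\sum_{c:(a,c)\in Z}\kappa_{(a,c)}\Big)\Big(\sum_{c:(a,c)\in Z}P_c\Big)=O(\beta)\sum_{z\in Z}\kappa_z=O(\varepsilon^2m\beta).$$
The second sum is symmetric. Adding the squared bias completes the proof. ∎

**Choosing the guess.** Put $c_2=\max\{1,\sqrt{200c_1}\}$ and $c_*=8c_2$. By Lemma 4.1,
$$\Pr\big[|\xi^\beta-m|>c_2\varepsilon\beta\big]\le\frac{m}{200\beta}.$$
These probabilities sum to at most $0.01$ over the powers of two $\beta\ge m$. Property 4 fails in some sampler with probability at most $0.01$. So with overall probability at least $0.9$,
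$$|\hat m_\beta-m|\le\epsilon\beta/8\qquad\text{for all guesses }\beta\ge m .$$
On this event, the guess in $[m,2m)$ passes the test in line 4, so the procedure stops at some $\beta\ge m$. At that guess $\beta/4\le m+\beta/8$, so $\beta\le8m$. The error is therefore at most $\epsilon m$. Taking the median reduces the failure probability to $\delta$.

Each copy has $O(L\log(1/\varepsilon))$ modes, and $kr=\psi/\varepsilon^2$ in every mode. We have proved our main result.

**Theorem 4.2.** *Let $0<\epsilon,\delta\le1/2$ and $\Psi_0\ge1$ be given. There is a linear sketch, maintained separately on each stream, that yields an $(\epsilon,\delta)$-estimate of $m$ on every input with nonnegative net frequencies, $m\ge1$ and $\Psi\le\Psi_0$. It occupies*
$$O\Big((\Psi_0+L)\,(\epsilon^{-1}+L)^2\,L^3\log(L/\epsilon)\log(1/\delta)\Big)=\tilde O(\Psi_0/\epsilon^2)$$
*words. The worst-case update time is $O(L^4\log(1/\delta))$, and the query time is polynomial in the size of the sketch.*

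When $\Psi_0$ and $1/\epsilon$ are both at least $L$, the size is $O(\Psi_0\epsilon^{-2}\log(1/\epsilon)L^3\log(1/\delta))$ words. The bound stated in [8] is $O(e(p)\epsilon^{-4}L^3\log^2(1/\delta))$ counters. For smaller $\Psi_0$ or $1/\epsilon$, our logarithmic factors can be larger than theirs.

### 4.3 Further Discussion and Lower Bounds

We now compare $\Psi$ with the earlier parameters. Recall that $\eta=\frac1m\sum_{z\in Z}1/w(z)$.

**Lemma 4.3.** *Let $D_A\le|A|$, $D_C\le|C|$ and $\epsilon\le1/2$. Then:*

- *(a) $\Psi\le4\eta|B|$;*
- *(b) $\Psi\le3K$;*
- *(c) $\Psi\le12\,e(p)/\epsilon$, where pairs are sampled independently at rate $p=\epsilon/m$ from any product set containing $A\times C$.*

**Proof.** Take $n_A=\lceil2m/|C|\rceil$ and $n_C=\lceil2m/|A|\rceil$.

(a) Each of $d_a$, $d_c$, $V_R(n_A)$ and $V_S(n_C)$ is at most $|B|$.

(b) We have $\sum_{(a,c)\in Z}(d_a+d_c)\le|C||R|+|A||S|=Km$. Inequality (2) with $F=\emptyset$ gives $V\le2+K/2$. Finally, $K\ge2$ and $w(z)\ge1$.

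(c) For $z=(a,c)\in Z$, let $\mathcal O_z$ be the event that $z$ is the only sampled pair of $Z$. These events are disjoint, and $\Pr[\mathcal O_z]=p(1-p)^{m-1}\ge p/2$. On $\mathcal O_z$ we have $T_p=w(z)$. Put $\bar U_z=\mathbf E[U_p\mid\mathcal O_z]$, so that $\bar U_z\ge\max\{d_a,d_c\}\ge1$.

Let $F=\{a':\rho_{a'}>|C|/2\}$. Then $|F|\le n_A$. For each $b$, at least $|A_b\setminus F|\,|C|/2$ pairs of $A_b\times C$ lie outside $Z$. They remain independently sampled given $\mathcal O_z$. So $b$ is counted in $U_p$ with conditional probability at least
$$1-\exp\big(-p\,|A_b\setminus F|\,|C|/2\big)\ge\frac\epsilon2\min\{1,|A_b\setminus F|/n_A\}.$$
By (2), $V_R(n_A)\le1+2\bar U_z/\epsilon$. The same bound holds for $V_S(n_C)$. Hence $\Lambda_z\le(4+4/\epsilon)\bar U_z\le6\bar U_z/\epsilon$. Since $\Pr[T_p\ge1]\le mp$,
$$e(p)\ge\frac1{mp}\sum_{z\in Z}\Pr[\mathcal O_z]\frac{\bar U_z}{w(z)}\ge\frac{\epsilon\Psi}{12}.\qquad∎$$

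**A separation.** Let $n$ values of $A$ and $n$ values of $C$ all join through one value $b_0$. Add $n$ further $A$-values, each with $q$ private $B$-values that do not occur in $S$. These might be hosts that scan unused addresses.

Here $m=n^2$, and $(n_A,n_C)=(2n,n)$ gives $V=2$. So $\Psi=4$. On the other hand, $|B|>nq$ and $K\ge q$. Also $T_p\le1$, and each added $A$-value occurs in a sampled pair with probability at least $\epsilon/(2n)$, independently of $T_p$. So $e(p)\ge\epsilon q/2$.

For fixed $\epsilon$, all three earlier bounds are thus $\Omega(\sqrt{|R|})$ when $q=n$, and $\Omega(|R|)$ when $n=1$. Ours is polylogarithmic in both cases.

The next theorem shows that the dependence on $\epsilon$ cannot be improved. Its proof, in Appendix A, adapts the Gap-Hamming reduction of [11]. A lower bound of the form $|B|/\epsilon^2$ is already known [15]. What we need in addition is that $e(p)$ is small on the hard inputs.

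**Theorem 4.4.** *Let $0<\epsilon\le1/32$ and $n\ge1$. There is a family of insert-only inputs, over a domain of size $O(n/\epsilon^2)$, with*
$$\Psi\le4(n+1)\qquad\text{and}\qquad e(p)\le2+\epsilon n,$$
*on which every one-pass $(\epsilon,1/3)$-estimator uses $\Omega(n/\epsilon^2)$ bits.*

Thus the promise $\Psi\le\Psi_0$, for $\Psi_0\ge8$, requires $\Omega(\Psi_0/\epsilon^2)$ bits. The promise $e(p)\le e_0$, for $e_0\ge3$, requires $\Omega(e_0/\epsilon^3)$ bits. Theorem 4.2 and Lemma 4.3 match both bounds up to polylogarithmic factors.

## 5. EXTENSIONS

**Star joins.** Fix a constant $h\ge2$, and consider streams $R_1(A_1,B),\dots,R_h(A_h,B)$. Let $A^i_b$ be column $b$ of $R_i$. Now put $Z=\bigcup_bA_b^1\times\dots\times A_b^h$ and $m=|Z|$.

**Theorem 5.1.** *Given $B_0\ge|B|$, separate linear sketches of total size $\tilde O(B_0/\epsilon^2)$ yield an $(\epsilon,\delta)$-estimate of $m$, provided that net frequencies are nonnegative. The hidden constant and the power of the logarithm depend on $h$.*

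**Proof.** As before, assume $\epsilon\ge1/M$. Keep a $(k,r)$-sampler of each $R_i$, with independent level hashes $f_i$. Take $r$ to be the least power of two that is at least $\max\{B_0,t\}$; we fix $k$ below.

Each relation has a $(1,r)$-cover. So, with high probability, all rows are good and $\alpha^i_b\le c_3|A^i_b|$ for every nonempty column, where $c_3=128\cdot65$. Fix pilot coins for which this holds.

For $\mathbf x\in\{1,2,4,\dots,M^2\}^h$, let $\chi_z(\mathbf x)$ indicate that $z$ has a witness $b$ with $\alpha_b^i\le x_i$ for all $i$. Let $\mathbf x^I$ be $\mathbf x$ with the coordinates in $I$ halved, and put $\chi_z=0$ when a coordinate equals $1/2$. Define
$$\phi_{\mathbf x}(z)=\sum_{I\subseteq[h]}(-1)^{|I|}\chi_z(\mathbf x^I).$$
Then $|\phi_{\mathbf x}|\le2^h$, and by telescoping $\sum_{\mathbf x}\phi_{\mathbf x}$ is the indicator of $Z$.

Suppose $\phi_{\mathbf x}(z)\ne0$. For each $i$, the point $z$ must have a witness with $\alpha^i_b=x_i$, since otherwise the terms cancel in pairs. So at least $x_i/c_3$ points of $Z$ agree with $z$ outside coordinate $i$. Let $\Pi_i$ be the projection of the support of $\phi_{\mathbf x}$ that deletes coordinate $i$. It follows that $|\Pi_i|\le c_3m/x_i$.

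Fix $\mathbf x$. Put $p_i=\min\{1,k/x_i\}$ and $X^i(a)=\mathbf 1[f_i(a)\le p_i]/p_i$. For $0\le i\le h$, let
$$W_i=\sum_z\phi_{\mathbf x}(z)\prod_{j\le i}X^j(z_j).$$
By property 4, the samplers allow us to compute $W_h$. Indeed, when the product is nonzero, every witness that affects $\phi_{\mathbf x}(z)$ is reported in all $h$ relations.

Write $W_i-W_{i-1}=\sum_a(X^i(a)-1)\Gamma_a$, where $\Gamma_a$ is the part of $W_{i-1}$ with $z_i=a$. Given $f_1,\dots,f_{i-1}$, this difference has mean zero and variance at most
$$\frac{x_i}k\,\max_a|\Gamma_a|\sum_a|\Gamma_a| .$$
Every $|\Gamma_a|$ is at most $2^h\sum_{y\in\Pi_i}\prod_{j<i}X^j(y_j)$, whose mean is at most $2^hc_3m/x_i$. Also $\mathbf E\sum_a|\Gamma_a|\le2^hm$. By Cauchy–Schwarz,
$$\mathbf E|W_i-W_{i-1}|\le2^hm\sqrt{c_3/k}.$$

Our estimate is the sum of $W_h$ over all $\mathbf x$, and the corresponding sum of $W_0$ equals $m$. So the expected absolute error is at most $(2L+1)^h\,h\,2^hm\sqrt{c_3/k}$. For a suitable $k=\Theta(L^{2h}/\epsilon^2)$ this is at most $\epsilon m/10$. Markov's inequality and a median over independent copies finish the proof. ∎

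## 6. CONCLUSIONS

Sampling tuples at individual rates, and correcting for duplicates with a staircase sum, gives Join-Distinct estimates in space $\tilde O(\Psi/\epsilon^2)$. Up to polylogarithmic factors, this bound is never larger than those of [1, 8], and it is sometimes far smaller. It also settles the worst-case space in terms of $e(p)$ at $\tilde\Theta(e(p)/\epsilon^3)$.

We have not optimized the constants or tested the method experimentally. The exact logarithmic factors remain open. So does the question of whether Theorem 5.1 has a refinement in terms of witness counts and covers.

## APPENDIX

## A. LOWER-BOUND PROOF

In the Index problem, Alice holds a string of signs and sends one message to Bob, who must output the sign at a position known only to him. Success probability $0.6$ requires a message of length linear in that of the string, even with public coins [12, 13].

Let $q$ be the largest odd integer below $1/(256\epsilon^2)$, and put $\ell=400q$. Alice holds $x_1,\dots,x_n\in\{\pm1\}^q$, and Bob wants coordinate $o$ of $x_i$. They share independent uniform vectors $\zeta_1,\dots,\zeta_\ell\in\{\pm1\}^q$.

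**The instance.** The $A$-values are triples in $[n]\times[\ell]\times\{\pm1\}$. For each $i'\in[n]$, Alice inserts into $R$ the column
$$A_{b_{i'}}=\{(i',j,\operatorname{sgn}\langle x_{i'},\zeta_j\rangle):j\in[\ell]\}.$$
She sends the state of the algorithm to Bob. He inserts the column $A_{b_0}=\{(i,j,\zeta_{j,o}):j\in[\ell]\}$ into $R$, and inserts $S=\{b_0,b_i\}\times[M]$. Then $m=(\ell+\Delta)M$, where $\Delta$ counts the indices $j$ with $\operatorname{sgn}\langle x_i,\zeta_j\rangle\ne\zeta_{j,o}$.

**The parameters.** There are $n+1$ join values, so $\Psi\le4(n+1)$ by Lemma 4.3(a). For $i'\ne i$, the value $b_{i'}$ is counted in $U_p$ only if a pair of $A_{b_{i'}}\times[M]$ is sampled. These pairs lie outside $Z$, so this event is independent of $T_p$. Its probability is at most $p\ell M\le\epsilon$. Hence $e(p)\le2+\epsilon n$.

**Decoding.** The vectors $\zeta_j$ are independent, and
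$$\mathbf E\big[\operatorname{sgn}\langle x_i,\zeta_j\rangle\,\zeta_{j,o}\big]=\gamma\,x_{i,o},\qquad\gamma=\binom{q-1}{(q-1)/2}2^{1-q}\ge\frac1{2\sqrt q},$$
by the usual estimate for the central binomial coefficient [5]. So $\mathbf E\Delta=\ell(1-\gamma x_{i,o})/2$. This differs from $\ell/2$ by at least $100\sqrt q$, on the side determined by $x_{i,o}$.

Since $\mathbf{Var}\,\Delta\le100q$, Chebyshev's inequality places $\Delta$ within $50\sqrt q$ of its mean with probability at least $24/25$. A successful estimate of $m$ determines $\Delta$ to within $2\epsilon\ell=800\epsilon q<50\sqrt q$. Comparing the estimate of $\Delta$ with $\ell/2$ therefore reveals $x_{i,o}$ with probability at least $2/3-1/25>0.6$. The state must have $\Omega(nq)=\Omega(n/\epsilon^2)$ bits. ∎
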